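# The Price of Shrinkage in Adaptive Online Learning via Frequent Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**—ADA-FD and ADA-FFD replace the outer product matrix of gradients in full-matrix ADAGRAD with a frequent directions sketch. Because the sketch shrinks, their regret bounds contain an extra term of order $\sqrt{T\Delta}$, where $\Delta$ bounds the spectral tail of the gradients. Earlier work showed that these bounds can be large, but left the regret itself undetermined. We prove lower bounds on the regret and new upper bounds that match them, for gradients of norm at most 1, any fixed sketching size $\tau\ge3$, and regularization $\delta\ge1$. Over convex subsets of the unit ball, the worst-case regret with step size $\eta\ge1$ is $\Theta(\min\{T,\ \delta/\eta+\eta T/\delta+T/\sqrt{\eta\delta}\})$. With $\eta=1$, tail at most $\Delta$, and the best $\delta$, it is $\Theta(\sqrt T+(T\Delta)^{1/3})$. When the decisions are bounded and all parameters except $T$ are fixed, the extra term improves from $T^{1/2}$ to $T^{1/3}$ with constraints and to $T^{1/4}$ without them, and both exponents are optimal. When the decisions are not bounded, the primal-dual versions suffer linear regret on gradients arbitrarily close to rank one, even if any fixed fraction below one of the discarded mass is added back. In contrast, for stochastic convex optimization over a bounded set with fixed parameters, the extra term is $O(\Delta\log^2T)$.

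**Index Terms**—Online learning, frequent directions, adaptive subgradient methods, lower bounds

## 1 Introduction

Adaptive subgradient methods learn a proximal function from the gradients seen so far. The full-matrix version, ADA-FULL [1], can exploit correlations between coordinates, but it stores the $d\times d$ matrix $G_t=\sum_{i\le t}g_ig_i^\top$. Wan and Zhang [2], extending [3], replaced $G_t$ by a frequent directions sketch [4] of size $\tau$. Their algorithms, ADA-FD and ADA-FFD, use $O(\tau d)$ space. Their regret bounds add to the $O(\mathrm{tr}(G_T^{1/2}))$ bound of ADA-FULL a term of order $\sqrt{T\Delta_T}$, where $\Delta_T$ is the total shrinkage of the sketch. This term arises because the proximal function can decrease between rounds.

Feinberg *et al.* [5] observed that the resulting bound is $\Omega(T^{3/4})$ on simple stochastic inputs. Their algorithm and its successors [6], [7] avoid the term by adding the discarded mass back. However, a large upper bound does not imply large regret. To our knowledge, it has remained unknown whether shrinkage really harms the learner, by how much, and how much of the mass has to be restored.

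We answer these questions by constructing hard sequences and by sharpening the analysis until it matches them. Shrinkage is costly when the sketch changes in step with large movements of the decision. The factor $T$ in $\sqrt{T\Delta_T}$ can therefore be replaced by a quantity $N$ that measures how often the decision can cross its domain. Conversely, an adversary can charge the learner on every crossing.

The table shows the term that accompanies $O(\mathrm{tr}(G_T^{1/2}))$ when gradients have norm at most 1, and $\tau\ge3$, $\eta$, $\delta\ge1$, and the bound on the spectral tail are fixed.

| Setting | Bound from [2] | This paper |
|---|---|---|
| Bounded decisions, worst convex constraint | $O(T^{1/2})$ | $O(T^{1/3})$, optimal exponent |
| Bounded decisions, no constraint | $O(T^{1/2})$ | $O(T^{1/4})$, optimal exponent |
| Unbounded decisions, primal-dual method | depends on the decisions | $\Omega(T)$ |
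| Stochastic losses, bounded set, in expectation | $O(T^{1/2})$ | $O(\log^2T)$ |

The third row shows that approximate low rank alone does not keep the regret close to that of ADA-FULL. The fourth row shows that the stochastic example of [5] reflects looseness of the bound. We also determine the worst-case regret on bounded sets for all $\eta,\delta\ge1$, up to factors depending only on $\tau$.

## 2 Related Work

We first recall the algorithms under study, and then discuss compensated sketches and related lower bounds.

### 2.1 ADA-FD and ADA-FFD

Let $\mathcal K\subseteq\mathbb R^d$ be closed and convex with $0\in\mathcal K$. In round $t$, the learner plays $\beta_t\in\mathcal K$ and receives a subgradient $g_t$ of a convex loss $f_t$ at $\beta_t$. The regret against $\beta^*\in\mathcal K$ is
$$R(T)=\sum_{t=1}^T\big(f_t(\beta_t)-f_t(\beta^*)\big).$$
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_H^2=x^\top Hx$, and $\langle X,Y\rangle=\mathrm{tr}(XY)$ for symmetric matrices. Throughout, we assume $\|g_t\|\le1\le\delta$.

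Let $\bar g_t=\sum_{i\le t}g_i$ and $H_t=\delta I+B_t^{1/2}$, where $B_t$ approximates $G_t$ and $B_0=0$. Starting from $\beta_1=0$, the primal-dual subgradient (PDS) method and the composite mirror descent (CMD) method respectively update by
$$\beta_{t+1}=\arg\min_{\beta\in\mathcal K}\ 2\eta\langle\bar g_t,\beta\rangle+\|\beta\|_{H_t}^2,\tag{1}$$
$$\beta_{t+1}=\arg\min_{\beta\in\mathcal K}\ 2\eta\langle g_t,\beta\rangle+\|\beta-\beta_t\|_{H_t}^2.\tag{2}$$
ADA-FULL uses $B_t=G_t$. The sketched methods *shrink* a matrix $X$ by replacing it with the positive part of $X-\sigma I$, where $\sigma=\lambda_\tau(X)$ is its $\tau$th largest eigenvalue.

- ADA-FD obtains $B_t$ by shrinking $B_{t-1}+g_tg_t^\top$.
- ADA-FFD stores a matrix and an orthonormal basis. It extends the basis whenever $g_t$ lies outside its span, and adds $g_tg_t^\top$ to the stored matrix to obtain $B_t$. If the basis has $2\tau$ vectors, then after computing $\beta_{t+1}$ it shrinks the stored matrix and keeps the top $\tau-1$ eigenvectors as the basis.

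With $\mathcal K=\mathbb R^d$, the four combinations are Algorithms 1–4 of [2]. A general $\mathcal K$ corresponds to taking the composite term of [2] to be an indicator function.

Define the discarded matrices and their accumulated sizes by
$$Z_t=B_{t-1}+g_tg_t^\top-B_t\succeq0,\qquad\Delta_t=\sum_{i\le t}\|Z_i\|,\qquad\Lambda_t=\sum_{i\le t}\mathrm{tr}(Z_i).$$
Thus $\Delta_t$ is the sum of the values $\sigma$ subtracted before $H_t$ is formed. For both sketches, $B_t$ and $Z_t$ have rank at most $2\tau$, so $\Lambda_T\le2\tau\Delta_T$. The guarantee of frequent directions [4], stated for both sketches in [2], is
$$\Delta_T\le\bar\Delta_T:=\min_{0\le k<\tau}\frac1{\tau-k}\sum_{i>k}\lambda_i(G_T)\le\frac T\tau.$$
We call $\bar\Delta_T$ the *spectral tail*.

Set $\mu=1$ for PDS and $\mu=\tau$ for CMD. If $\beta^*$ and all decisions have norm at most $D$, the extra term in the bounds of [2] is
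$$O\Big(\frac{\mu D^2}{\eta}\sum_{t=1}^T\sqrt{\sigma_t}\Big)=O\Big(\frac{\mu D^2}{\eta}\sqrt{T\bar\Delta_T}\Big),\tag{3}$$
where $\sigma_t$ is the value subtracted in round $t$.

### 2.2 Compensated Sketches and Lower Bounds

Robust frequent directions [8] adds $\frac12\Delta_tI$ to the sketch. Adding $\Delta_tI$ makes the sketch monotone [9]. Feinberg *et al.* [5] used the latter choice with mirror descent. Yang *et al.* [6], [7] used it with the primal-dual method and obtained $O(\mathrm{tr}(G_T^{1/2})+\sqrt{\Delta_T})$ regret.

The closest negative result is Observation 2 of [5]. It states that the *bound* for ADA-FD is $\Omega(T^{3/4})$ when the gradients are sampled independently from at least $\tau$ orthonormal vectors. The recent account [7] still lists (3) for ADA-FD and ADA-FFD and cites that observation.

Reddi *et al.* [10] showed that the non-monotone step sizes of ADAM can cause linear regret. Orabona and Pál [11] proved linear regret for adaptive mirror descent on unbounded sets, a failure that monotone primal-dual methods avoid. Our constructions share two ideas with these works: periodic forgetting, and long excursions of the decision. Our stochastic analysis borrows the repeated merging of intervals from Young's theory of integration [12], and the use of an earlier iterate as the comparator from last-iterate analyses such as [13].

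## 3 The Price of Shrinkage

In this section, we state the upper bounds and the lower bounds that match them. We then treat unbounded decisions and stochastic losses.

### 3.1 Improved Upper Bounds

Define
$$A_T=\mathrm{tr}(B_T^{1/2}),\qquad Q_T=\mathrm{tr}\big(G_T(\delta I+G_T^{1/2})^{-1}\big)+\frac{\tau\Delta_T}\delta,\qquad M_T=\frac{D^2}\eta(\delta+A_T)+\eta Q_T.$$
Since $B_T\preceq G_T$ and $\mathrm{tr}(G_T)\le T$, we have
$$A_T\le\min\{\mathrm{tr}(G_T^{1/2}),\sqrt{2\tau T}\},\qquad Q_T\le\min\Big\{\mathrm{tr}(G_T^{1/2})+\frac{\tau\Delta_T}\delta,\ \frac{2T}\delta\Big\}.\tag{4}$$
Hence $M_T$ is at most the order of the usual ADA-FULL bound plus $\eta\tau\Delta_T/\delta$.

**Theorem 1.** *Suppose that $\|\beta^*\|\le D$ and $\|\beta_t\|\le D$ for all $t\le T+1$. Each of the four algorithms satisfies the following.*

*(a) For any $\mathcal K$, with $N=\frac\eta D\sqrt{TQ_T/\delta}$,*
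$$R(T)\le2M_T+\frac{6D^2}\eta\sqrt{(1+N)\mu\Delta_T}.$$

*(b) For $\mathcal K=\mathbb R^d$, with $N=\frac\eta{D\delta}\sqrt{\tau T\Delta_T}$,*
$$R(T)\le4M_T+\frac{2D\tau\Delta_T}\delta+\frac{6D^2}\eta\sqrt{(1+N)\mu\Delta_T}.$$

Compared with (3), the factor $\mu\sqrt T$ has become $\sqrt{\mu(1+N)}$. By (4), $N=O(\eta T/(D\delta))$ in both parts, and $N$ is much smaller when the spectrum decays.

### 3.2 Matching Lower Bounds

**Theorem 2.** *Fix any of the four algorithms. Let $\tau\ge3$, $d\ge2\tau$, $\eta>0$, $D>0$, and $0<\Delta\le T/\tau$. Consider one of two cases.*

*(a) $\tau\Delta/\delta\le Q\le T/(\delta+\sqrt{T/\mu})$ and $N=\frac\eta D\sqrt{TQ/\delta}$.*

*(b) $Q=\tau\Delta/\delta$ and $N=\frac\eta{D\delta}\sqrt{\mu T\Delta}$.*

*Assume that*
$$2000\mu\max\{1,\Delta/\delta^2\}\le N\le\frac{\mu T}{4\tau}.\tag{5}$$
*Then there are a linear subspace $\mathcal K$, equal to $\mathbb R^d$ in case (b), a sequence of linear losses, and $\beta^*\in\mathcal K$ such that*
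$$R(T)\ge2^{-17}\,\frac{D^2}\eta\sqrt{N\mu\Delta}.$$
*Moreover, $\mathrm{rank}(G_T)\le2\tau$, $\bar\Delta_T\le\Delta$, $Q_T\le Q$, and $\beta^*$ and all decisions have norm at most $D$. In particular, the run is unchanged if $\mathcal K$ is intersected with the ball of radius $D$.*

In this range, case (a) matches the last term of Theorem 1(a) up to an absolute constant. Case (b) matches the last term of Theorem 1(b) up to an absolute constant for CMD, and up to $O(\tau^{1/4})$ for PDS. Two consequences follow, each for all four algorithms.

**Corollary 1.** *Fix $\tau\ge3$, $\eta>0$, $\delta\ge1$, $D>0$, and $\Delta>0$. Consider runs in which $\bar\Delta_T\le\Delta$, and $\beta^*$ and all decisions have norm at most $D$. The smallest $p$ for which*
$$R(T)=O\big(\mathrm{tr}(G_T^{1/2})+T^p\big)$$
*holds uniformly over all $d$ and $\mathcal K$ is $1/3$. If $\mathcal K=\mathbb R^d$ is required, it is $1/4$.*

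Next, let $\mathcal R(\eta,\delta,\Delta)$ be the supremum of $R(T)$ over all dimensions, all $\mathcal K$ inside the unit ball, all $\beta^*\in\mathcal K$, and all loss sequences with $\bar\Delta_T\le\Delta$. The choice $\Delta=T/\tau$ imposes no spectral restriction.

**Corollary 2.** *Let $\tau\ge3$. With constants depending only on $\tau$, for all $\eta,\delta\ge1$,*
$$\mathcal R(\eta,\delta,T/\tau)=\Theta\Big(\min\Big\{T,\ \frac\delta\eta+\frac{\eta T}\delta+\frac T{\sqrt{\eta\delta}}\Big\}\Big),\tag{6}$$
*and for all $0\le\Delta\le T/\tau$,*
$$\inf_{\delta\ge1}\mathcal R(1,\delta,\Delta)=\Theta\big(\sqrt T+(T\Delta)^{1/3}\big).\tag{7}$$

The first two summands in (6) form the regret bound of online gradient descent with step size $\eta/\delta$. The third is the price of shrinkage. For the ADAGRAD step size $\eta=1$, the choice $\delta=\sqrt T$ gives $\Theta(T^{3/4})$, and the best choice gives $\Theta(T^{2/3})$. By (7), this step size allows $O(\sqrt T)$ regret exactly when $\Delta=O(\sqrt T)$.

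For unrestricted spectra and $\eta,\delta\ge1$, regret $O(\sqrt T)$ forces $\delta=\Omega(T^{3/4})$. In that case $\delta I\preceq H_t\preceq(1+O(T^{-1/4}))\delta I$, so the proximal function hardly adapts.

### 3.3 Linear Regret with Unbounded Decisions

The PDS version of ADA-FULL needs no bound on its decisions. Sketching destroys this property, and partial compensation does not repair it.

**Theorem 3.** *Let $\tau\ge3$, $d\ge2\tau$, $T\ge20\tau$, $\eta>0$, $\epsilon\in(0,1]$, and $\alpha\in[0,1)$. Run PDS on $\mathcal K=\mathbb R^d$ with either sketch and with*
$$H_t=\delta I+(B_t+\alpha\Delta_tI)^{1/2}.$$
*There is a sequence of linear losses with $\lambda_1(G_T)\ge T/4$, $\sum_{i\ge2}\lambda_i(G_T)\le\epsilon$, and $\bar g_T=0$ such that, for every $\beta^*$ and an absolute constant $c>0$,*
$$R(T)\ge c\,(1-\alpha)^2\,\frac{\eta}{\delta^2}\Big(\frac\epsilon\tau\Big)^{3/2}\,T.$$
*On the same sequence, the PDS version of ADA-FULL and the choice $\alpha=1$ both have regret $O(\eta\sqrt T)$.*

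The case $\alpha=0$ gives Algorithms 1 and 3 of [2]. Thus, for fixed $\eta$ and $\delta$, the full compensation used in [6], [7] cannot be reduced by any constant factor.

### 3.4 Stochastic Losses

The hard sequences above move the decision back and forth on purpose. With stochastic losses, such movement can be charged to the regret itself.

**Theorem 4.** *Let $\mathcal K$ lie in the ball of radius $D$, and let $\beta^*$ minimize a convex function $f$ over $\mathcal K$. Suppose that $\mathbb E[g_t\mid g_1,\dots,g_{t-1}]\in\partial f(\beta_t)$ for all $t$. Each of the four algorithms satisfies*
$$\sum_{t=1}^T\big(\mathbb Ef(\beta_t)-f(\beta^*)\big)\le8\,\mathbb EM_T+130\,\frac{D^2\tau\,\mathbb E\Delta_T}{\eta\delta}\log_2^2(8T).$$

No smoothness is assumed. With $\eta=D$ and $\delta=\sqrt T\log_2(8T)$, the bound is $O(D\sqrt T(\sqrt\tau+\log T))$ for every spectrum.

### 3.5 Discussions

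First, our results are consistent with the theorems of [2], whose extra term is multiplied by a squared norm of the decisions. Theorem 3 shows that this factor cannot be treated as a constant, however small the spectral tail is.

Second, Theorem 4 covers the stochastic inputs of [5] on any bounded set. Those inputs therefore cause no polynomial loss, even with $\eta=D$. By Corollary 2, adversarial inputs do.

Third, the proof of Theorem 4 uses the sketch only through $B_t\succeq0$ and $Z_t\succeq0$. With $\Lambda_T/2$ in place of $\tau\Delta_T$, it applies to any rule that only discards information, such as a sliding window or exponential decay.

Finally, our lower bounds concern these update rules, and they are not lower bounds for all algorithms with $O(\tau d)$ space.

## 4 Theoretical Analysis

In this section, we prove all the results of Section 3.

### 4.1 Supporting Results

We use three standard facts [14]. The matrix square root preserves the semidefinite order, and the inverse reverses it. For concave $q\in C^1[0,\infty)$ and $X,Y\succeq0$, Klein's inequality states that
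$$\mathrm{tr}\,q(X)\le\mathrm{tr}\,q(Y)+\langle q'(Y),X-Y\rangle.$$

Let $\zeta_t=\|g_t\|^2_{H_{t-1}^{-1}}$ for PDS and $\zeta_t=\|g_t\|^2_{H_t^{-1}}$ for CMD. The first lemma extends the trace argument of [1] to shrinking matrices.

**Lemma 1.** *Let $\omega\ge0$ be continuous and nonincreasing on $[0,\infty)$, and let $q(x)=\int_0^x\omega$. Then*
$$\sum_{t=1}^Tg_t^\top\omega(B_t)g_t\le\mathrm{tr}\,q(B_T)+\omega(0)\Lambda_T.$$
*In particular, $\sum_t\zeta_t\le4Q_T$.*

*Proof.* Since $B_{t-1}-B_t=Z_t-g_tg_t^\top$, Klein's inequality gives
$$g_t^\top\omega(B_t)g_t\le\mathrm{tr}\,q(B_t)-\mathrm{tr}\,q(B_{t-1})+\omega(0)\,\mathrm{tr}(Z_t).$$
Summing proves the first claim.

For $\omega(x)=1/(\delta+\sqrt x)$, we have $q(x)\le2x/(\delta+\sqrt x)$, because $\delta+\sqrt s\ge\sqrt{s/x}\,(\delta+\sqrt x)$ for $s\le x$. Together with $B_T\preceq G_T$, this gives $\sum_t\|g_t\|^2_{H_t^{-1}}\le2Q_T$. For PDS we lose a further factor of 2, since $H_t\preceq\delta I+(B_{t-1}+I)^{1/2}\preceq2H_{t-1}$. ∎

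Next, we split the square root into a smooth part and a small rough part. For $a>0$, define
$$Y_t=(B_t+a^2I)^{1/2},\qquad J_t=Y_t-B_t^{1/2},\qquad\tilde H_t=\delta I+Y_t=H_t+J_t.$$
Note that $0\preceq J_t\preceq aI$. The parameter $a$ appears only in the analysis and may depend on the whole run.

**Lemma 2.** *Let $Y_t^+=(B_{t-1}+g_tg_t^\top+a^2I)^{1/2}$, $U_t=Y_t^+-Y_{t-1}$, and $W_t=Y_t^+-Y_t$. Then $U_t,W_t\succeq0$, $Y_t-Y_{t-1}=U_t-W_t$, and*
$$\sum_t\|W_t\|\le\frac{\Delta_T}{2a},\qquad\sum_t\mathrm{tr}(W_t)\le\frac{\Lambda_T}{2a},\qquad\sum_t\mathrm{tr}(U_t)\le A_T+\frac{\Lambda_T}{2a}.$$
*Moreover, $\|J_t-J_s\|^2\le2a\|Y_t-Y_s\|$ for all $s,t$.*

*Proof.* Monotonicity of the square root gives $U_t,W_t\succeq0$. We have $Z_t=Y_t^+W_t+W_tY_t$ and $Y_t^+,Y_t\succeq aI$. Taking traces gives $\mathrm{tr}(Z_t)\ge2a\,\mathrm{tr}(W_t)$. Evaluating at a top eigenvector of $W_t$ gives $\|Z_t\|\ge2a\|W_t\|$. The third bound follows from $\sum_t\mathrm{tr}(U_t-W_t)=\mathrm{tr}(Y_T-aI)\le A_T$.

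For the last claim, write $J_t=\psi(Y_t)$, where for $y\ge a$,
$$\psi(y)=y-\sqrt{y^2-a^2}=\frac1\pi\int_{-a}^a\frac{\sqrt{a^2-x^2}}{y-x}\,dx.$$
The integral shows that $\psi$ is convex and reverses the semidefinite order. Put $\varepsilon=\|Y_t-Y_s\|$. By convexity,
$$\psi(y)-\psi(y+\varepsilon)\le\psi(a)-\psi(a+\varepsilon)=\sqrt{\varepsilon^2+2a\varepsilon}-\varepsilon\le\sqrt{2a\varepsilon}.$$
Therefore $J_t\succeq\psi(Y_s+\varepsilon I)\succeq J_s-\sqrt{2a\varepsilon}\,I$. Exchanging $s$ and $t$ completes the proof. ∎

We also need the standard one-step inequalities (compare Propositions 2 and 3 of [1]) in a common form. Let $\Psi_t(w)=2\eta\langle\bar g_t,w\rangle+\|w\|_{H_t}^2$, and define the following.

| | $\Phi_t(w)$ | $\Gamma(w,y)$ | $y_t$ |
|---|---|---|---|
| PDS | $\Psi_{t-1}(w)-\Psi_{t-1}(\beta_t)$ | $ww^\top-yy^\top$ | $\beta_{t+1}$ |
| CMD | $(w-\beta_t)^\top H_{t-1}(w-\beta_t)$ | $(w-y)(w-y)^\top$ | $\beta_t$ |

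In both cases, $\Phi_1(w)=\|w\|^2_{H_0}$, $\Phi_t(\beta_t)=0$, and $\Phi_t(w)\ge\|w-\beta_t\|^2_{H_{t-1}}$ for $w\in\mathcal K$.

**Lemma 3.** *For any positive definite matrices $H_t$ in (1) or (2), and any $w\in\mathcal K$,*
$$2\eta\langle g_t,\beta_t-w\rangle\le\Phi_t(w)-\Phi_{t+1}(w)+\langle H_t-H_{t-1},\Gamma(w,y_t)\rangle+\eta^2\zeta_t.$$

*Proof.* For PDS, expanding $\Psi_t-\Psi_{t-1}$ gives
$$2\eta\langle g_t,\beta_{t+1}-w\rangle=\Phi_t(w)-\Phi_{t+1}(w)+\langle H_t-H_{t-1},\Gamma(w,y_t)\rangle-\Phi_t(\beta_{t+1}).$$
For CMD, the optimality condition of (2) gives the same relation with "$\le$", and with $\|\beta_{t+1}-\beta_t\|^2_{H_t}$ in place of $\Phi_t(\beta_{t+1})$. Now add
$$2\eta\langle g_t,\beta_t-\beta_{t+1}\rangle\le\eta^2\|g_t\|^2_{H^{-1}}+\|\beta_{t+1}-\beta_t\|_H^2,$$
with $H=H_{t-1}$ for PDS and $H=H_t$ for CMD. ∎

### 4.2 Proof of Theorem 1

By convexity, $R(T)\le\sum_t\langle g_t,\beta_t-\beta^*\rangle$. We first show that for every $a>0$,
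$$2\eta R(T)\le4\eta M_T+D^2\Big(a+\frac{4\mu\Delta_T}a\Big)+\Xi,\tag{8}$$
where $\Xi$ is the cost of replacing $H_t$ by $\tilde H_t$, defined below for each method.

For CMD, let $z_t=\beta_t-\beta^*$, so that $\|z_t\|\le2D$. Lemma 3 reads
$$2\eta\langle g_t,z_t\rangle\le\|z_t\|^2_{\tilde H_t}-\|z_{t+1}\|^2_{\tilde H_t}+\langle J_t(z_{t+1}-z_t),z_{t+1}+z_t\rangle+\eta^2\zeta_t.$$
The first two terms sum to at most $(\delta+a)D^2+4D^2\sum_t\mathrm{tr}(U_t)$. Lemmas 1 and 2 then give (8) with
$$\Xi=4D\sum_t\|J_t(\beta_{t+1}-\beta_t)\|.$$

For PDS, let $\tilde\beta_{t+1}$ solve (1) with $\tilde H_t$ and the same gradients. Adding the two optimality conditions gives
$$\|\beta_t-\tilde\beta_t\|^2_{\tilde H_{t-1}}\le\langle J_{t-1}\beta_t,\beta_t-\tilde\beta_t\rangle\le aD\|\beta_t-\tilde\beta_t\|.$$
Since $\tilde H_{t-1}\succeq(\delta+a)I$, it follows that
$$\|\tilde\beta_t\|\le2D,\qquad\|\beta_t-\tilde\beta_t\|_{\tilde H_{t-1}}\le aD/\sqrt\delta.\tag{9}$$
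Applying Lemma 3 to $\tilde H_t\succeq H_t$, we obtain
$$2\eta\sum_t\langle g_t,\tilde\beta_t-\beta^*\rangle\le(\delta+a+A_T)D^2+4D^2\sum_t\|W_t\|+\eta^2\sum_t\zeta_t.$$
This gives (8) with $\Xi=2\eta\sum_t\langle g_t,\beta_t-\tilde\beta_t\rangle$.

*Part (a).* Lemma 1 gives $\sum_t\sqrt{\zeta_t}\le2\sqrt{TQ_T}$. For CMD, projection in the $H_t$ norm is nonexpansive, so $\|\beta_{t+1}-\beta_t\|\le\eta\sqrt{\zeta_t/\delta}$. For PDS, (9) gives $\langle g_t,\beta_t-\tilde\beta_t\rangle\le aD\sqrt{\zeta_t/\delta}$. In both cases $\Xi\le8aD^2N$. Part (a) now follows from (8), because
$$\inf_{a>0}\Big\{8a(1+N)+\frac{4\mu\Delta_T}a\Big\}\le12\sqrt{(1+N)\mu\Delta_T}.$$

*Part (b).* If $\Delta_T=0$, part (a) suffices. Otherwise, consider $a>0$ with $aA_T\le\tau\Delta_T$.

For CMD, we have $\|J_t(\beta_{t+1}-\beta_t)\|\le\frac\eta\delta\|J_tg_t\|$, because $J_t$ commutes with $H_t$. Apply Lemma 1 to $\omega(x)=(\sqrt{x+a^2}-\sqrt x)^2$, which satisfies $\omega(x)\le a^3/(2\sqrt x)$. This gives
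$$\sum_t\|J_tg_t\|^2\le a^3A_T+a^2\Lambda_T\le3a^2\tau\Delta_T.$$
By the Cauchy–Schwarz inequality, $\Xi\le7aD^2N$.

For PDS, we have $\beta_t-\tilde\beta_t=J_{t-1}\tilde H_{t-1}^{-1}\beta_t$, so $\Xi\le\frac{2\eta D}\delta\sum_t\|J_{t-1}g_t\|$. Write $u_t=a\,\mathrm{tr}(U_t)$. Since $\psi(y)\le a^2/y$ and $g_tg_t^\top=Y_{t-1}U_t+U_tY_{t-1}+U_t^2$,
$$\|J_{t-1}g_t\|^2\le a^4\,\mathrm{tr}(Y_{t-1}^{-2}g_tg_t^\top)\le2a^2u_t+u_t^2.$$
Lemma 2 gives $\sum_tu_t\le2\tau\Delta_T$. Hence $\sum_t\|J_{t-1}g_t\|\le2a\sqrt{\tau T\Delta_T}+2\tau\Delta_T$.

For both methods, we thus have $\Xi\le7aD^2N+4\eta D\tau\Delta_T/\delta$. Choose
$$a=\min\Big\{\sqrt{\mu\Delta_T/(1+N)},\ \tau\Delta_T/A_T\Big\}.$$
Then $\mu\Delta_T/a\le\sqrt{(1+N)\mu\Delta_T}+A_T$, and (8) gives part (b). ∎

### 4.3 Proof of Theorem 2

The adversary repeatedly moves the decision out and back, and changes the sketch between the two legs of each trip. It then erases the direction from the sketch so that the direction can be reused. In case (a), the constraint lets gradients in a well-sketched direction move the decision along a poorly sketched one. The algorithms are deterministic, so the whole sequence can be computed in advance.

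#### 4.3.1 Axes and Parameters

Every gradient will be a multiple of a standard basis vector, which we call an *axis*. Thus $B_t$ and $H_t$ stay diagonal. The *weight* of an axis is its entry in $B_t$. The *energy* of a set of rounds is the sum of $\|g_t\|^2$ over those rounds.

Let $m=1$ for PDS and $m=\lfloor(\tau-1)/2\rfloor$ for CMD, so that $\mu/4\le m\le\min\{\mu,\tau/2\}$. We use three groups of axes.

| | Target axes $e_1,\dots,e_m$ | Heavy axes | Spare axes |
|---|---|---|---|
| ADA-FD | $m$ | $\tau-1-m$ | $1$ |
| ADA-FFD | $m$ | $\tau-1$ | $\tau+1-m$ |

In case (a), define $\nu$ by $\mu\nu/(\delta+\sqrt\nu)=Q$. Choose distinct heavy axes $p_1,\dots,p_m$, and set
$$\kappa=\sqrt{\frac\delta{2(\delta+\sqrt\nu)}},\qquad v_j=\sqrt{1-\kappa^2}\,e_j+\kappa p_j,\qquad\mathcal K=\mathrm{span}(v_1,\dots,v_m).$$
In case (b), set $\nu=\Delta$, $\kappa=1$, and $v_j=p_j=e_j$. In both cases,
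$$\Delta\le\nu\le T/\mu,\qquad\langle p_j,v_j\rangle=\kappa,\qquad\kappa\sqrt{T\mu\nu}\ge\frac{\delta DN}{\sqrt2\,\eta}.$$

Now set
$$n=\Big\lfloor\frac N{2000\mu}\Big\rfloor,\quad L=\Big\lfloor\frac T{20n\mu}\Big\rfloor,\quad E=\frac\Delta{40n},\quad F=\frac\nu{4000n},\quad\gamma=\sqrt{F/L}.$$
By (5), we have $n\ge N/(4000\mu)$, $L\ge T/(40n\mu)\ge200\tau/\mu$, and $E\le\delta^2/20$. Consequently,
$$\frac EL\le\frac{\tau\Delta}T,\qquad\gamma\le1,\qquad\kappa\gamma L\ge\frac{\kappa\sqrt{T\mu\nu}}{400n\mu}\ge\frac{2\delta D}\eta.\tag{10}$$
Call a gradient *small* if $\|g\|^2\le\tau\Delta/T$. In both cases $N\ge\frac\eta{D\delta}\sqrt{\mu T\Delta}$. So (5) implies that a small gradient satisfies $\|g\|\le1$ and $\eta\|g\|/\delta\le D/4$.

The vectors $v_j$ have disjoint supports, so each coordinate $x_t=\langle\beta_t,v_j\rangle$ evolves separately. With $\ell_t=\langle g_t,v_j\rangle$ and $h_t=v_j^\top H_tv_j$,
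$$x_{t+1}=-\frac\eta{h_t}\sum_{i\le t}\ell_i\quad\text{(PDS)},\qquad x_{t+1}=x_t-\frac{\eta\ell_t}{h_t}\quad\text{(CMD)}.\tag{11}$$
In case (b), the same formulas hold for every axis.

#### 4.3.2 Three Operations

A *pair* of energy $b$ on an axis $e$ consists of the gradients $(\sqrt b\cos\phi)e$ and $-(\sqrt b\sin\phi)e$. For PDS, take $\phi=\pi/4$, which restores $\bar g_t$. For CMD, choose $\phi\in(0,\pi/2)$ so that the decision is restored. Any $\phi$ works if $e\perp\mathcal K$. Otherwise a suitable $\phi$ exists by continuity, since the net displacement has opposite signs at $0$ and $\pi/2$.

If the affected coordinate starts at zero, a pair has nonnegative loss. Its first round costs zero, and in its second round the gradient and the coordinate have the same sign.

A *drive* of $v_j$ consists of at most $L$ multiples of $p_j$, each of norm at most $\gamma$. Its energy is at most $F$.

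An *erasure* is performed when all targets have the same weight $b>0$, all heavy axes have larger weights, and all spare axes have weight zero.

- For ADA-FD, play $L$ pairs of energy $b/L$ with $\phi=\pi/4$ on the spare axis. In each round, the inserted energy is the $\tau$th largest eigenvalue, so it is subtracted from all $\tau$ axes. The spare axis keeps weight zero, so these pairs also restore the CMD decision.
- For ADA-FFD, play one tiny nonzero gradient on each spare axis, with a sign that makes its loss nonnegative, and then play a zero gradient. The last spare axis brings the basis to $2\tau$ vectors. The value subtracted is $b$, and the retained basis spans the heavy axes. We take these gradients so small that, over the whole run, their energy is less than $E$ and they move the decision by less than $D/4$.

In both cases, an erasure has nonnegative loss, resets the targets to weight zero, and reduces every heavy weight by $b$. Outside erasures, we use only target and heavy axes, and nothing is subtracted. Indeed, ADA-FD then has at most $\tau-1$ positive weights, and ADA-FFD has at most $\tau-1+m<2\tau$ basis vectors.

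#### 4.3.3 The Sequence

First, give each heavy axis weight $\Delta/8$, using $\lfloor T/(4\tau)\rfloor$ pairs of equal energy. These gradients are small, and their loss is nonnegative. Then play $n$ epochs as follows, where to *pump* a target means to play $L$ pairs of energy $E/L$ on it.

- **CMD epoch.** For $j=1,\dots,m$, drive the coordinate of $v_j$ from $0$ to $D/2$, pump $e_j$, and drive the coordinate back to $0$. Then erase.
- **PDS epoch.** Let $\vartheta=\delta D/(2\eta)$. Pump $e_1$. Drive $\sum_i\ell_i$ from $0$ to $-\vartheta$ in $L$ equal steps. Erase. Drive the sum back to $0$ in $L$ equal steps.

For PDS in case (a), finish with one more outward drive. Fill any remaining rounds with zero gradients.

We check that the sequence is well defined. In case (a), each target has weight exactly $E$ before an erasure. In case (b), we have $F=E/100$, so that weight is at most $E+2F\le2E$. All targets have equal weights, since we can use the same scalar gradients for each. The total shrinkage is at most $2nE=\Delta/20$, so every heavy weight stays at least $3\Delta/40>2E$. By (10), all gradients in pairs are small.

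In case (a), each $p_j$ receives total energy at most $\Delta/8+3nF\le\nu/4$, and $\kappa^2\sqrt\nu\le\delta/2$. Since $\sqrt{2E}\le\delta/2$, in both cases
$$\delta\le h_t\le2\delta.\tag{12}$$
By (10)–(12), a CMD step with a gradient of norm $\gamma$ moves the coordinate by at least $D/L$. So $L$ steps suffice for a drive, and the last step can be shortened to land exactly. The PDS drives are feasible because $\vartheta\le\kappa\gamma L$.

At most one coordinate $\langle\beta_t,v_j\rangle$ is nonzero at a time, and its magnitude is at most $D/2$. All other coordinates together have norm at most $D/4$. Thus $\|\beta_t\|\le D$. The initial phase takes at most $T/2$ rounds, and the rest takes at most $6n\mu L+L<T/2$ rounds.

Apart from the axes $p_j$ in case (a), each of the at most $2\tau$ axes receives energy at most $\Delta/8$. Taking $k=m$ gives $\bar\Delta_T\le\Delta$. These axes and the term $\tau\Delta_T/\delta$ contribute at most $0.3\,\tau\Delta/\delta\le Q/2$ to $Q_T$. In case (a), the axes $p_j$ contribute at most $m(\nu/4)/(\delta+\sqrt\nu/2)\le Q/2$. Hence $Q_T\le Q$.

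#### 4.3.4 The Regret

For CMD, take $\beta^*=0$. By (11), $2\eta\ell_tx_t\ge h_t(x_t^2-x_{t+1}^2)$. Summing over one trip, which starts and ends at zero, gives
$$2\eta\sum_t\ell_tx_t\ge\sum_t(h_t-h_{t-1})x_t^2.$$
No shrinkage occurs during a trip, so every term on the right is nonnegative. During the pump, $x_t\ge D/4$ and $h_t$ rises by at least $\sqrt E/2$. In case (a) this uses $1-\kappa^2\ge1/2$, and in case (b) it uses that the weight before the pump is at most $E/100$. Each of the $mn$ trips therefore loses at least $D^2\sqrt E/(64\eta)$.

For PDS, let $h_i^+$ be the value of $h_t$ after the pump of epoch $i$. Let $h_i^-$ be its value at the end of that epoch, and let $h_0^-$ be its value before the first epoch. The outward drive uses values at least $h_i^+$, and the return drive uses values at most $h_i^-$. By (11), the two drives lose at least
$$\frac{\eta\vartheta^2}{L^2}\Big(\frac1{h_i^-}\sum_{l=1}^Ll-\frac1{h_i^+}\sum_{l=1}^L(l-1)\Big)\ge\frac{\eta\vartheta^2}2\Big(\frac1{h_i^-}-\frac1{h_i^+}\Big).\tag{13}$$
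The pumps and erasures have nonnegative loss.

In case (b), we have $h_i^+-h_i^-\ge\sqrt E-\sqrt F\ge\sqrt E/2$. By (12), the right side of (13) is at least $D^2\sqrt E/(64\eta)$, and we take $\beta^*=0$.

In case (a), we have $h_i^+\ge h_{i-1}^-+\sqrt E/2$, so
$$\sum_{i=1}^n\Big(\frac1{h_i^-}-\frac1{h_i^+}\Big)\ge-\frac1{h_0^-}+\sum_{i=1}^n\Big(\frac1{h_{i-1}^-}-\frac1{h_i^+}\Big)\ge-\frac1\delta+\frac{n\sqrt E}{8\delta^2}.$$
The final drive has loss at least $-\delta D^2/(8\eta)$. The learner's total loss is thus at least $nD^2\sqrt E/(64\eta)-\delta D^2/(4\eta)$, while $\beta^*=Dv_1$ has loss $-\delta D^2/(2\eta)$.

In all cases,
$$R(T)\ge\frac{mnD^2\sqrt E}{64\eta}=\frac{mD^2}{64\eta}\sqrt{\frac{n\Delta}{40}}\ge2^{-17}\frac{D^2}\eta\sqrt{N\mu\Delta}.\qquad∎$$

### 4.4 Proofs of Corollaries 1 and 2

*Corollary 1.* The upper bounds follow from Theorem 1, (4), and the inequality $(TQ_T)^{1/4}\le Q_T+T^{1/3}$.

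For the lower bounds, note that the sequences of Theorem 2 satisfy $\mathrm{tr}(G_T^{1/2})\le Q+2\tau\delta$, because $\sqrt x\le x/(\delta+\sqrt x)+\delta$. For large $T$, case (b) gives regret $\Omega(T^{1/4})$ with $\mathrm{tr}(G_T^{1/2})=O(1)$. Case (a) with $Q=T^s$ and $0<s<1/3$ gives regret $\Omega(T^{(1+s)/4})$ with $\mathrm{tr}(G_T^{1/2})=o(T^{(1+s)/4})$. Letting $s$ approach $1/3$ shows that $p\ge1/3$. ∎

*Corollary 2.* Theorem 1(a) and (4) give, for $\eta\ge1$,
$$\mathcal R(\eta,\delta,\Delta)=O\Big(\frac\delta\eta+\frac{\eta T}\delta+\sqrt{\frac{T\Delta}{\eta\delta}}\Big),$$
where we used $\sqrt T\le\delta/\eta+\eta T/\delta$. Together with $R(T)\le2T$, this is the upper bound in (6). Taking $\eta=1$ and $\delta=\sqrt T+(T\Delta)^{1/3}$ gives the upper bound in (7).

For the lower bounds, we first record two simple examples.

1. Let $\mathcal K$ be the segment from $0$ to $e_1$, with $g_t=-e_1$ and $\beta^*=e_1$. Then $\bar\Delta_T=0$ and $\|\beta_t\|\le\eta(t-1)/\delta$. So $R(T)\ge\max\{1,\frac12\min\{T,\delta/\eta\}\}$.
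2. Let $\mathcal K$ be the nonnegative part of the unit ball in dimension at least $T$, with $g_{2i-1}=-e_i/4$, $g_{2i}=e_i$, and $\beta^*=0$. The matrix $H_t$ is diagonal with entries in $[\delta,3\delta]$. Under either method, $\beta_{2i-1}=0$, and $\beta_{2i}$ is a multiple of $e_i$ of length at least $\min\{1,\eta/(12\delta)\}$. So $R(T)\ge\lfloor T/2\rfloor\min\{1,\eta/(12\delta)\}$.

The first example lets us assume that $T$ is large in terms of $\tau$.

For (6), apply Theorem 2(b) with $D=1$ and $\Delta=T/\tau$. Then $N=\Theta(\eta T/\delta)$, and the regret is $\Omega(T/\sqrt{\eta\delta})$ if (5) holds. If (5) fails, then $\delta/\eta=\Omega(T)$, or $\eta/\delta=\Omega(1)$, or $\eta\delta=O(1)$. The last condition implies the second, because $\eta\ge1$. In each case, one of the two examples gives regret $\Omega(T)$. Combining these bounds with the two examples proves (6).

For (7), independent random signs on $[-1,1]$ give the usual $\Omega(\sqrt T)$ bound with $\bar\Delta_T=0$. By monotonicity in $\Delta$, we may therefore assume $\sqrt T\le\Delta\le c_\tau T$ for a small constant $c_\tau$. Put $z=(T\Delta)^{1/3}\ge\sqrt T$. If $\delta\ge z$, the first example gives $\Omega(z)$.

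If $\delta<z$, let $Q^*=T/(\delta+\sqrt T)$ and $N^*=\sqrt{TQ^*/\delta}$, so that $T/(2z)\le N^*\le T^{3/4}$. Use case (a) of Theorem 2 with $Q=Q^*$ if $Q^*\ge\tau\Delta/\delta$, and use case (b) otherwise. Either way,
$$N=\Theta\big(\max\{N^*,\sqrt{T\Delta}/\delta\}\big).$$
Thus $N=\Omega(T^{1/3})$, $N=\Omega(c_\tau^{-1/2}\Delta/\delta^2)$, and $N=O(T^{3/4}+c_\tau^{1/2}T)$. These estimates imply (5) for small $c_\tau$ and large $T$. The regret is then $\Omega(\sqrt{T\Delta/z})=\Omega(z)$. ∎

### 4.5 Proof of Theorem 3

We use the axes of case (b) in Section 4.3 with $m=1$, and play one long epoch. Set
$$E=\frac\epsilon{5\tau},\qquad F=\frac{(1-\alpha)E}4,\qquad L=\lfloor T/4\rfloor,\qquad\vartheta=\sqrt{FL}.$$

1. Play one pair of energy $3E$ on each heavy axis, and one pair of energy $E$ on the target.
2. Move the gradient sum on the target to $-\vartheta$ in $L$ equal steps. This uses energy $F$.
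3. Erase the weight $E+F$. For ADA-FD, use a single pair.
4. Move the sum back to zero in $L$ equal steps.
5. For ADA-FFD, play the negative of each tiny gradient used in the erasure.
6. Fill the remaining rounds with pairs of unit gradients on one heavy axis, followed by at most one zero gradient.

Steps 1–5 take at most $T/2+4\tau+1$ rounds and use energy at most $5\tau E=\epsilon$. So step 6 contains at least $T/4$ unit gradients. This proves the claims about $G_T$. Also $\bar g_T=0$, so every comparator has loss zero.

The matrix $H_t$ is diagonal, and steps 1, 3, 5, and 6 have nonnegative loss, as in Section 4.3.2. In step 2, the target entry of $H_t$ is at least $\delta+\sqrt E$. In step 4, it is at most
$$\delta+\sqrt{F+\alpha(E+F)}\le\delta+\sqrt{(1+\alpha)E/2}\le\delta+\sqrt E-\frac{1-\alpha}4\sqrt E.$$
Since $\sqrt E\le\delta$ and $L\ge T/5$, the computation in (13) yields
$$R(T)\ge\frac{\eta FL}2\cdot\frac{(1-\alpha)\sqrt E}{16\delta^2}\ge\frac{(1-\alpha)^2\eta E^{3/2}T}{640\,\delta^2}.$$

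For ADA-FULL and for $\alpha=1$, the matrices $H_t$ are nondecreasing and satisfy $H_t\succeq\delta I+G_t^{1/2}$. Apply Lemma 3 with $w=0$, and Lemma 1 with $B_t=G_t$. This bounds the regret by
$$2\eta\,\mathrm{tr}(G_T^{1/2})\le2\eta(\sqrt T+\sqrt{2\tau\epsilon})=O(\eta\sqrt T).\qquad∎$$

### 4.6 Proof of Theorem 4

Let $r_t=\mathbb Ef(\beta_t)-f(\beta^*)\ge0$ and $\bar R=\sum_tr_t$. We bound the effect of the rough part $J_t$ by the movement of the decisions at every time scale. We then bound that movement by $\bar R$.

*Variation of the proximal function.* For each realization, take $a=\Lambda_T/(A_T+\delta)$. For a block of rounds $S=\{s,\dots,s'-1\}$, write $J_S=J_{s'-1}-J_{s-1}$. By Lemma 2, every family of disjoint blocks satisfies
$$\sum_t\|Y_t-Y_{t-1}\|\le2A_T+\delta,\qquad\sum_S\|J_S\|^2\le2a(2A_T+\delta)\le4\Lambda_T.\tag{14}$$
If $\Lambda_T=0$, then $J_t=0$ and $Y_t$ is nondecreasing, so (14) still holds. For $w,y,y'\in\mathcal K$ and any symmetric $C$, we also have
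$$|\langle C,\Gamma(w,y)\rangle|\le4D^2\|C\|,\qquad|\langle C,\Gamma(w,y)-\Gamma(w,y')\rangle|\le4D\|C\|\,\|y-y'\|.\tag{15}$$

*Dyadic blocks.* Let $k=\lceil\log_2T\rceil$, and draw $\xi$ uniformly from $\{0,\dots,2^k-1\}$, independently of the run. For $0\le j\le k$, let $\mathcal P_j$ partition $\{1,\dots,T\}$ into blocks that start at 1 and at every $s\ge2$ with $s\equiv\xi\pmod{2^j}$. Let $\mathcal P_{k+1}$ consist of a single block. Blocks of $\mathcal P_j$ have length at most $2^j$, and each block of $\mathcal P_{j+1}$ is a union of at most two of them. Define
$$V_j=\sum_{S\in\mathcal P_j}\|\beta_{s'}-\beta_s\|^2,\qquad X=8D\sqrt{\Lambda_T}\Big(\sqrt{V_0}+\sum_{j=0}^k\sqrt{V_j}\Big),$$
$$\varepsilon_S=\sup_{w\in\mathcal K}\Big|\sum_{t\in S}\big\langle J_t-J_{t-1},\Gamma(w,y_t)-\Gamma(w,\beta_s)\big\rangle\Big|.$$

By (15), a singleton $S=\{t\}$ has $\varepsilon_S\le4D\|J_S\|\,\|\beta_{t+1}-\beta_t\|$. If $S$ is the union of consecutive blocks $S_1$ and $S_2$ starting at $s_1$ and $s_2$, then
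$$\varepsilon_S\le\varepsilon_{S_1}+\varepsilon_{S_2}+4D\|J_{S_2}\|\,\|\beta_{s_2}-\beta_{s_1}\|.$$
Induction on $j$, using (14) and the Cauchy–Schwarz inequality, gives
$$\sum_{S\in\mathcal P_j}\varepsilon_S\le X\qquad(0\le j\le k+1).\tag{16}$$

Now sum Lemma 3 over a block, using $H_t=\delta I+Y_t-J_t$. For every $w\in\mathcal K$,
$$2\eta\sum_{t\in S}\langle g_t,\beta_t-w\rangle\le\Phi_s(w)-\Phi_{s'}(w)-\langle J_S,\Gamma(w,\beta_s)\rangle+\varepsilon_S+\sum_{t\in S}\chi_t,\tag{17}$$
where $\chi_t=4D^2\|Y_t-Y_{t-1}\|+\eta^2\zeta_t$. Lemma 1 and (14) give $\delta D^2+\sum_t\chi_t\le8\eta M_T$. These inequalities hold for each realization, so it does not matter that $a$ depends on the whole run. Put
$$P=\mathbb E\big[8\eta M_T+D^2\Lambda_T/\delta+X\big]<\infty.$$

*Bounding the regret.* Apply (17) to the single block of $\mathcal P_{k+1}$ with $w=\beta^*$. Since $\beta_1=0$, we have $|\langle J_S,\Gamma(\beta^*,\beta_1)\rangle|\le aD^2\le D^2\Lambda_T/\delta$. Taking expectations gives
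$$2\eta\bar R\le P.\tag{18}$$

*Bounding the movement.* Fix $j\le k$. The first block of $\mathcal P_j$ contributes at most $D^2$ to $V_j$. On every other block, apply (17) with $w=\beta_s$. Since $\Phi_s(\beta_s)=0$ and $\Gamma(\beta_s,\beta_s)=0$,
$$\delta\|\beta_{s'}-\beta_s\|^2\le2\eta\sum_{t\in S}\langle g_t,\beta_s-\beta_t\rangle+\varepsilon_S+\sum_{t\in S}\chi_t.$$
For $t\ge s$, the point $\beta_s$ is determined before round $t$, so $\mathbb E\langle g_t,\beta_s-\beta_t\rangle\le r_s-r_t\le r_s$. Each $s\ge2$ starts a block with probability $2^{-j}$, independently of the run, and that block has at most $2^j$ rounds. Summing over blocks and using (16) and (18), we obtain
$$\delta\,\mathbb EV_j\le2\eta\bar R+P\le2P.$$

*Combining the two bounds.* By the Cauchy–Schwarz inequality,
$$\mathbb EX\le8D(k+2)\sqrt{2P\,\mathbb E\Lambda_T/\delta}\le\frac P2+\frac{64(k+2)^2D^2\,\mathbb E\Lambda_T}\delta.$$
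Substituting into the definition of $P$ gives
$$P\le16\eta\,\mathbb EM_T+\frac{130(k+2)^2D^2\,\mathbb E\Lambda_T}\delta.$$
The theorem follows from (18), $\Lambda_T\le2\tau\Delta_T$, and $k+2\le\log_2(8T)$. ∎

## 5 Conclusion

We have determined how far the dependence on $T$ in the regret bounds of ADA-FD and ADA-FFD can be improved. With fixed parameters, $\tau\ge3$, and bounded decisions, the exponent of the extra term drops from $1/2$ to $1/3$ under convex constraints and to $1/4$ without them, and neither can be lowered. With unbounded decisions, the primal-dual versions can suffer linear regret on nearly rank-one gradients, and partial compensation does not prevent this. For stochastic losses on a bounded set, the dependence of the extra term on $T$ is at most polylogarithmic. We leave open the factor $\tau^{1/4}$ between Theorems 1(b) and 2(b) for the primal-dual method, and whether the logarithms in Theorem 4 are necessary.
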